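# Exact Adherence Thresholds for Q-learning with Linear Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a human decision-maker (HDM) acts on only a fraction $\theta$ of the recommendations it receives, tabular adherence-aware Q-learning still finds the best recommendation law. In this letter, we determine exactly how far this guarantee extends to linear function approximation with $\epsilon$-greedy exploration. We derive two explicit thresholds $\theta_{\rm c}\le\theta_{\rm s}$. The algorithm converges to the optimal Q-function on every instance whose features can represent it if and only if $\theta\le\theta_{\rm c}$. It stays bounded on every instance if and only if $\theta\le\theta_{\rm s}$. Above $\theta_{\rm c}$, it can rank a worst action first in every state forever. Neither eligibility traces nor any exploration rule that favors higher-valued actions can raise $\theta_{\rm c}$ beyond its value under uniform exploration.

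## I. Introduction

Automated advice in driving, medicine, and inventory management takes effect only when a person acts on it. In the adherence-aware Markov decision process (MDP) of [2], an HDM follows each recommendation with probability $\theta$ and otherwise uses a baseline law. Faros, Dave, and Malikopoulos [1] gave a Q-learning algorithm for this model, with a convergence theorem for the tabular case. An analogous update appears in exploration-conscious reinforcement learning [3]. Large systems require function approximation, and the update has already been combined with a neural network for lane-change advice [4].

It is not clear when the guarantee survives this step. At $\theta=0$, the algorithm is on-policy temporal-difference learning, which converges with linear features [5]. At $\theta=1$, it is classical Q-learning, which can diverge [6]. In between, the adherence level changes both the learning target and the data.

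For $\theta=1$, the literature offers two main routes to a guarantee. *(1) Fixing the behavior law:* In [7] and [8], convergence is proved under an inequality relating the features, the discount factor $\lambda$, and a fixed behavior law. *(2) Keeping exploration small:* Meyn [9] proved that the weights stay bounded under a smoothed $\epsilon$-greedy rule, for $\epsilon$ at most of order $(1-\lambda)^2$. Rates of convergence to a bounded set, for sufficiently small $\epsilon$, were given in [10] and [11]. However, bounded weights can have suboptimal limits [12], and spurious equilibria can exist even when the features represent the optimal Q-function [13]. To our knowledge, these results neither locate the boundary between success and failure nor treat partial adherence.

In this letter, we locate that boundary. Our main contributions are (1) conditions for boundedness and for convergence under the discontinuous $\epsilon$-greedy rule itself (Theorem 1), (2) one-feature examples showing that both conditions are necessary (Theorem 2), and (3) a limit on what other exploration rules and eligibility traces can achieve (Theorem 3). The results cover mixed baseline laws, which [1] leaves for future work. They also give the exact stability range of classical linear Q-learning with $A$ actions, namely $\epsilon(1-1/A)\le1-\lambda^2$.

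Section II describes the model. Section III derives the thresholds, Section IV evaluates them, and Section V concludes.

## II. Modeling Framework

### A. Problem Formulation

Consider an MDP $(\mathcal X,\mathcal U,P,R,\lambda)$ with $S$ states, $A\ge2$ actions, real rewards $R(x,u)$, and $\lambda\in(0,1)$. At each time, the HDM implements the recommendation with probability $\theta\in(0,1]$. Otherwise, it draws an action from a known distribution $b$ on $\mathcal U$. Every deterministic baseline law has this form after relabeling the actions in each state.

Let $\mathbf 1_u$ be the point mass at $u$. Recommending $u$ produces the action distribution
$$\pi_u=\theta\mathbf 1_u+(1-\theta)b .$$
For $f\in\mathbb R^{\mathcal U}$ and $\tau\in[0,1]$, let $M_\tau(f)=\tau\max_a f(a)+(1-\tau)\,b\cdot f$. We write $M=M_\theta$, so that $M(f)=\max_u\pi_u\cdot f$. The operator
$$(\mathcal JQ)(x,u)=R(x,u)+\lambda\sum_{x'}P(x'|x,u)\,M\big(Q(x',\cdot)\big)$$
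is a $\lambda$-contraction in $\|\cdot\|_\infty$. Its fixed point is the optimal Q-function $Q^*$, and the optimal recommendations at $x$ are the maximizers of $Q^*(x,\cdot)$.

Given features $\phi:\mathcal X\times\mathcal U\to\mathbb R^d$, let $Q_w=\phi^\top w$. The algorithm runs along one trajectory. At time $t$, it selects a greedy action $G_t\in\arg\max Q_{w_t}(X_t,\cdot)$, with any tie-breaking. It then draws its recommendation from $\mu_{G_t}$, where
$$\mu_g(a)=(1-\epsilon)\mathbf 1_g(a)+\epsilon/A,\qquad \epsilon\in(0,1].$$
The implemented action $U_t$ therefore has distribution $\nu_{G_t}$, where
$$\nu_g=\theta\mu_g+(1-\theta)b .$$
With $\phi_t=\phi(X_t,U_t)$ and the current adherence estimate $\theta_t\in[0,1]$, the update is
$$w_{t+1}=w_t+\alpha_t\phi_t\delta_t, \tag{1}$$
$$\delta_t=R(X_t,U_t)+\lambda M_{\theta_t}\big(Q_{w_t}(X_{t+1},\cdot)\big)-Q_{w_t}(X_t,U_t).$$
Indicator features give the tabular update of [1] with a common step size.

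An *instance* is an MDP together with features and an initial state. It is *realizable* if $Q^*=Q_w$ for some $w$.

**Problem 1.** Find all $(\theta,\epsilon,\lambda,b)$ for which (1) stays bounded on every instance, and all those for which $Q_{w_t}\to Q^*$ on every realizable instance.

We work under three assumptions.

**Assumption 1.** Every state can be reached from every other state by some sequence of actions, and the feature vectors span $\mathbb R^d$.

This excludes weights that the data cannot identify.

**Assumption 2.** The step sizes are deterministic, positive, and nonincreasing, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.

**Assumption 3.** With probability 1, $\theta_t\to\theta$.

This can be ensured even for a mixed baseline. Let $U^{\rm r}_s$ be the recommendation at time $s$. Given $U_s^{\rm r}$ and the past, the variable $\mathbb 1[U_s=U^{\rm r}_s]-b(U^{\rm r}_s)$ has mean $\theta(1-b(U_s^{\rm r}))$. Divide its running sum by $\sum_s(1-b(U^{\rm r}_s))$, which grows linearly, and clip the result to $[0,1]$. The strong law for martingales shows that this estimate converges to $\theta$.

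### B. Preliminary Results

We use two standard facts about a filtration $(\mathcal F_k)$.

*Robbins–Siegmund theorem [14].* Let $Y_k,\beta_k,\gamma_k\ge0$ be adapted, with $\sum_k\beta_k<\infty$ almost surely and
$$\mathbb E[Y_{k+1}|\mathcal F_k]\le Y_k+\beta_k(1+Y_k)-\gamma_k .$$
Then, almost surely, $Y_k$ converges and $\sum_k\gamma_k<\infty$.

*Conditional dominated convergence [15, Sec. 4.6].* If the variables $\xi_k$ are uniformly bounded and tend to 0 almost surely, then so does $\mathbb E[\xi_k|\mathcal F_k]$.

## III. Adherence Thresholds

The answer to Problem 1 depends on the second moment of the ratio between the target distribution and the implemented one.

**Definition 1.** For $u,g\in\mathcal U$, let
$$K(u,g)=\sum_a\frac{\pi_u(a)^2}{\nu_g(a)}=1+\theta^2\sum_a\frac{(\mathbf 1_u(a)-\mu_g(a))^2}{\theta\mu_g(a)+(1-\theta)b(a)}. \tag{2}$$
The *stability* and *convergence* constants are
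$$K_{\rm s}=\max_gK(g,g),\qquad K_{\rm c}=\max_{u,g}K(u,g).$$
The thresholds $\theta_{\rm s}$ and $\theta_{\rm c}$ are the largest $\theta\in(0,1]$ with $\lambda^2K_{\rm s}\le1$ and $\lambda^2K_{\rm c}\le1$, respectively.

The right side of (2) is continuous and increasing in $\theta$, and it tends to 1 as $\theta\to0$. Thus, each inequality holds exactly up to its threshold, and $0<\theta_{\rm c}\le\theta_{\rm s}$. For $\epsilon=1$, the two thresholds coincide, and we denote their common value by $\bar\theta$.

### A. Proof of convergence

We compare the iterates with a fixed weight $w^\circ$. Define
$$q_w=Q_w-Q_{w^\circ},\qquad v_w(x)=M\big(Q_w(x,\cdot)\big)-M\big(Q_{w^\circ}(x,\cdot)\big).$$
We need the following inequality for all $w$, all $x$, and all maximizers $g$ of $Q_w(x,\cdot)$:
$$\lambda^2v_w(x)^2\le\sum_a\nu_g(a)\,q_w(x,a)^2 . \tag{3}$$

**Lemma 1.** *If $\theta\le\theta_{\rm s}$, then (3) holds for $w^\circ=0$. If $\theta\le\theta_{\rm c}$, then (3) holds for every $w^\circ$.*

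*Proof.* By the Cauchy–Schwarz inequality, $(\pi_u\cdot f)^2\le K(u,g)\,\nu_g\cdot f^2$ for every $f$, where $f^2$ is taken entrywise. For $w^\circ=0$, we have $v_w(x)=\pi_g\cdot q_w(x,\cdot)$, which gives the first claim.

In general, let $u$ maximize $Q_{w^\circ}(x,\cdot)$. Then
$$\pi_u\cdot q_w(x,\cdot)\le v_w(x)\le\pi_g\cdot q_w(x,\cdot).$$
The square of each end is at most $K_{\rm c}\,\nu_g\cdot q_w(x,\cdot)^2$, which gives the second claim. ∎

The next lemma adapts the argument of [5], [7]. It replaces stationarity by telescoping along the trajectory, in the spirit of [16], so the exploration rule need not be continuous. Its last step follows the idea of [11] of applying the Robbins–Siegmund theorem to the distance from a bounded set.

**Lemma 2.** *Under Assumptions 1–3 and (3), with probability 1,*
$$\limsup_t\|w_t-w^\circ\|\le C\,\xi,\qquad \xi=\|\mathcal JQ_{w^\circ}-Q_{w^\circ}\|_\infty,$$
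*where $C$ depends only on $P,\phi,\lambda,\theta$, and $\epsilon$.*

*Proof.* Every action is implemented with conditional probability at least $\theta\epsilon/A$. By Assumption 1, there is then a $p>0$ such that, given any past, each pair $(x,u)$ occurs within $S$ steps with probability at least $p$. There is also a $c>0$ with $\|Q_w\|_\infty^2\ge c\|w\|^2$ for all $w$. Choose an integer $j$ with $jp(1-\lambda)^2\ge3$, and set $N=jS$.

Fix a block of times $t\le s<t+N$, where $t=kN$. Let $\mathbb E_t$ denote expectation given the history up to $X_t$, and write
$$Z_k=\|w_t-w^\circ\|^2,\quad q=q_{w_t},\quad v=v_{w_t},\quad q_s=q(X_s,U_s),\quad v_s=v(X_s).$$
The constants in $O(\cdot)$ below are deterministic and independent of $k$.

The error $\delta_s$ is Lipschitz in the weight, so $\|w_s-w_t\|=O(\alpha_t\sqrt{1+Z_k})$ for $t\le s\le t+N$. In particular,
$$|Z_{k+1}-Z_k|=O\big(\alpha_t(1+Z_k)\big). \tag{4}$$
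Let $\delta^\circ_s$ be $\delta_s$ evaluated at $(w^\circ,\theta)$. Its conditional mean, given the past and $(X_s,U_s)$, is at most $\xi$ in absolute value. Replacing $(w_s,\alpha_s,\theta_s)$ by $(w_t,\alpha_t,\theta)$ in the updates of the block gives
$$Z_{k+1}=Z_k+2\alpha_t\sum_sq_s\big(\delta_s^\circ+\lambda v_{s+1}-q_s\big)+O\big(r_k(1+Z_k)\big), \tag{5}$$
where $r_k=\alpha_t^2+(\alpha_t-\alpha_{t+N})+\alpha_t\sum_s|\theta_s-\theta|$.

Next, we use the identity
$$\sum_s2q_s(\lambda v_{s+1}-q_s)=\lambda^2(v_{t+N}^2-v_t^2)+\sum_s(\lambda^2v_s^2-q_s^2)-\sum_s(q_s-\lambda v_{s+1})^2 .$$
We bound its three terms in turn.

1. The first is at most $\|q\|_\infty^2$, because $\|v\|_\infty\le\|q\|_\infty$.
2. For the second, apply (3) at $w_s$ with $g=G_s$, and then replace $w_s$ by $w_t$. This bounds its expectation above by $O(\alpha_t(1+Z_k))$.
3. For the third, Jensen's inequality gives $\mathbb E_t(q_s-\lambda v_{s+1})^2\ge\mathbb E_t\big[(q-\lambda Pv)(X_s,U_s)^2\big]$. At some pair, $|q-\lambda Pv|\ge(1-\lambda)\|q\|_\infty$, and the block visits this pair at least $jp$ times in expectation. Thus, the subtracted sum has expectation at least $3\|q\|_\infty^2$.

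Since $-2\|q\|_\infty^2+2N\xi\|q\|_\infty\le-cZ_k+N^2\xi^2$, equation (5) yields
$$\mathbb E_tZ_{k+1}-Z_k\le-c\alpha_t(Z_k-y_0)+O\big(\alpha_t^2+\alpha_t-\alpha_{t+N}+\alpha_t\zeta_k\big)(1+Z_k). \tag{6}$$
Here $y_0=N^2\xi^2/c$, and $\zeta_k=\mathbb E_t\sum_s|\theta_s-\theta|$ tends to 0 almost surely by conditional dominated convergence.

Fix $y>y_0$ and let $Y_k=(Z_k-y)_+^2$. We use
$$(a+h)_+^2\le a_+^2+2a_+h+h^2 . \tag{7}$$
When $Z_k>y$, we have $(Z_k-y_0)/(1+Z_k)\ge(y-y_0)/(1+y)$. On this event, the $\zeta_k$ term in (6) is therefore at most half the negative term, unless $\zeta_k$ exceeds a fixed positive constant. That happens only finitely often. Hence (4), (6), and (7) give
$$\mathbb E_tY_{k+1}\le Y_k+\beta_k(1+Y_k)-c\alpha_{kN}Y_k$$
for an adapted, almost surely summable sequence $\beta_k$.

Since $\sum_k\alpha_{kN}=\infty$, the Robbins–Siegmund theorem gives $Y_k\to0$. Letting $y\downarrow y_0$, we obtain $\limsup_kZ_k\le y_0$. The movement within a block tends to 0, so the claim holds with $C=N/\sqrt c$. ∎

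**Theorem 1.** *Under Assumptions 1–3, the following hold with probability 1 for every initial weight, with a constant $C$ depending only on $P,\phi,\lambda,\theta$, and $\epsilon$.*

1. *If $\theta\le\theta_{\rm s}$, then $\limsup_t\|w_t\|\le C\|R\|_\infty$.*
2. *If $\theta\le\theta_{\rm c}$, then $\limsup_t\|Q_{w_t}-Q^*\|_\infty\le C\min_w\|Q_w-Q^*\|_\infty$. In particular, $Q_{w_t}\to Q^*$ on every realizable instance.*

*Proof.* Apply Lemmas 1 and 2. For part 1, take $w^\circ=0$, so that $\xi=\|R\|_\infty$. For part 2, let $w^\circ$ attain the minimum. The contraction property then gives $\xi\le(1+\lambda)\|Q_{w^\circ}-Q^*\|_\infty$. ∎

### B. Proof of sharpness

The classical counterexamples [5], [6] use a feature that grows along a transition. We let the HDM's actions determine the growth, at rates that make the Cauchy–Schwarz step in Lemma 1 tight.

**Definition 2.** A vector $f\in[0,\infty)^{\mathcal U}$ is a *witness* for a set $\mathcal N$ of action distributions if
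$$\sup_{\nu\in\mathcal N}\nu\cdot f^2<\lambda^2M(f)^2 .$$

A witness is not constant, because $\lambda<1$. Scale it so that $M(f)=1$. Choose $\eta\in(0,1]$, and then $n\ge2$, such that
$$\rho:=\frac{(1+\eta)^2}{\lambda^2}\sup_{\nu\in\mathcal N}\nu\cdot f^2<1,\qquad n\rho^{(n-1)/2}\le\frac\eta4 . \tag{8}$$

The states are the words over $\mathcal U$ of length less than $n$, and the initial state is the empty word. Action $a$ moves the word $x$ to $xa$, except that words of length $n-1$ return to the empty word. The trajectory thus consists of *rounds* of $n$ steps.

For a scale $\sigma>0$, define levels and a single feature by
$$\ell(\varnothing)=\sigma,\qquad\phi(x,a)=\ell(x)f(a),\qquad\ell(xa)=\frac{1+\eta}{\lambda}\,\phi(x,a).$$
Assumption 1 holds, and $M(\phi(x,\cdot))=\ell(x)$. Let $D(x,a)=\phi(x,a)-\lambda\ell(x')$, where $x'$ is the successor of $(x,a)$. Then
$$D=-\eta\phi\ \text{ before the last step of a round},\qquad D\le\phi\ \text{ at the last step}. \tag{9}$$

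Index the steps of a round by $i=0,\dots,n-1$. Suppose that the implemented action has a conditional distribution in $\mathcal N$ whenever the level is positive. Then
$$\mathbb E[\phi_i^2\mid\text{history through step }i-1]\le\rho\,\phi_{i-1}^2,\qquad i\ge1. \tag{10}$$
At level zero, this inequality holds for any action distribution.

**Lemma 3.** *Let $\mathcal N=\{\nu\}$, where $\nu$ has full support. Suppose that $U_t$ has conditional distribution $\nu$ whenever $w_t>0$ and $\ell(X_t)>0$. Set $R=0$ and let $w_0>0$. Under Assumptions 2 and 3, if $\sigma$ is small enough, then $w_t\to\infty$ with probability 1.*

*Proof.* For $w_t>0$, update (1) reads
$$w_{t+1}=w_t\Big(1-\alpha_t\phi_t\big[D(X_t,U_t)+\lambda\ell(X_{t+1})(1-M_{\theta_t}(f))\big]\Big).$$
For small $\sigma$, the factor lies in $[1/2,3/2]$, so $w_t$ stays positive. Moreover, $M_{\theta_t}(f)\to1$.

Let $\Gamma_k=-\sum_i\phi_iD_i$, summed over round $k$. Almost surely,
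$$\log w_{(k+1)n}-\log w_{kn}=\alpha_{kn}\big(\Gamma_k+o(1)\big)+O(\alpha_{kn}-\alpha_{(k+1)n}).$$
By (9), $\Gamma_k\ge\eta\phi_0^2-\phi_{n-1}^2$. By (8) and (10), its conditional mean is at least $\frac34\eta\sigma^2\,\nu\cdot f^2>0$.

The $\Gamma_k$ are bounded, so their centered sum with weights $\alpha_{kn}$ converges almost surely. The last error term is summable, and $\sum_k\alpha_{kn}=\infty$. Hence $\log w_t\to\infty$. ∎

The second example also applies to the update with eligibility traces,
$$w_{t+1}=w_t+\alpha_tz_t\delta_t,\qquad z_t=\phi_t+\lambda c_tz_{t-1},\qquad z_{-1}=0. \tag{11}$$
Here $c_t\in[0,1]$ may depend on the history through $U_t$. The choice $c_t=0$ gives (1).

**Lemma 4.** *Suppose that $U_t$ has a conditional distribution in $\mathcal N$ whenever $w_t<0$ and $\ell(X_t)>0$. Set $R=D$, so that $Q^*=\phi$. Let $w_0<0$ and $\gamma>0$. Under Assumption 2, if $\sigma$ is small enough, then (11) satisfies $\sup_tw_t<0$ with probability at least $1-\gamma$. This holds for any estimates $\theta_t\in[0,1]$.*

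*Proof.* The choice $R=D$ gives $\mathcal J\phi=\phi$, so $Q^*=\phi$. When $w_t<0$, we have $Q_{w_t}\le0$, and therefore
$$\delta_t\le D(X_t,U_t)+|w_t|\phi_t\le(1+|w_t|)\phi_t . \tag{12}$$
Also, $0\le z_t\le\|\phi\|_\infty/(1-\lambda)=O(\sigma)$.

Let $h=\min\{|w_0|,\eta/4\}$. For small $\sigma$, there is a constant $B=O(\sigma^2)$ with $B\alpha_0\le h/4$ such that every round, starting at a time $t$, has the following two properties.

- If $w_t\le-h$, the weight stays at most $-h+B\alpha_t$. Indeed, (12) gives $1-w_{s+1}\ge(1-O(\sigma^2)\alpha_s)(1-w_s)$ while $w_s<0$.
- If $-h<w_t\le-h/2$, the weight stays within $B\alpha_t$ of $w_t$. Indeed, $\delta_s=O(\sigma)$ while $|w_s|\le1$.

In the second case, the weight remains in $[-\eta/2,0)$. By (9) and (12), $\delta_i\le-\eta\phi_i/2$ for $i<n-1$, and $\delta_{n-1}\le2\phi_{n-1}$. Since the step sizes do not increase,
$$w_{t+n}-w_t\le\alpha_t\Big(-\frac\eta2z_0\phi_0+2z_{n-1}\phi_{n-1}\Big), \tag{13}$$
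where the indices on $z$ and $\phi$ are relative to the round.

We have $z_0\ge\phi_0$ and $z_{n-1}\le z_0+\sum_{i\ge1}\phi_i$. Conditionally on the history through step 0, (10) and the Cauchy–Schwarz inequality give
$$\mathbb E[z_{n-1}\phi_{n-1}]\le\rho^{(n-1)/2}\big(z_0\phi_0+(n-1)\phi_0^2\big)\le\frac\eta4z_0\phi_0 .$$
Thus, the right side of (13) has nonpositive conditional mean.

Let $Y_k=(w_{kn}+h)_+^2$, stopped at the first $k$ with $w_{kn}>-h/2$. The two cases and (7) show that the conditional mean of $Y_{k+1}-Y_k$ is at most $B^2\alpha_{kn}^2$. Since $Y_0=0$, the probability of ever stopping is at most $4h^{-2}B^2\sum_t\alpha_t^2$. This is at most $\gamma$ for small $\sigma$. If stopping never occurs, then $w_t\le-h/4$ for all $t$. ∎

In this example, a negative weight reverses the order of $Q^*(x,\cdot)$. We say that the algorithm is *trapped* if, at all times and in all states, every greedy action minimizes $Q^*(x,\cdot)$, and these actions are strictly suboptimal at the initial state.

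**Theorem 2.** *Let Assumptions 2 and 3 hold, and fix a scalar $w_0\neq0$ and $\gamma>0$. In each case below, there is a realizable instance with deterministic transitions and one feature that satisfies Assumption 1 and has the stated behavior.*

1. *If $\theta>\theta_{\rm s}$, then $|w_t|\to\infty$ with probability 1.*
2. *If $\theta>\theta_{\rm c}$, then the algorithm is trapped with probability at least $1-\gamma$.*

*Proof.* Replacing $\phi$ by $-\phi$ changes the sign of the weights, so we may choose the sign of $w_0$. If $\lambda^2K(u,g)>1$, then $f=\pi_u/\nu_g$ satisfies
$$\nu_g\cdot f^2=K(u,g)<\lambda^2K(u,g)^2=\lambda^2(\pi_u\cdot f)^2\le\lambda^2M(f)^2 . \tag{14}$$

For part 1, take $u=g$ attaining $K_{\rm s}$. Then $f(g)>1>f(a)$ for all $a\ne g$. Hence $g$ is the unique greedy action whenever $w_t>0$ and the level is positive. Lemma 3 applies with $\nu=\nu_g$, and its instance is realizable because $Q^*=0$.

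For part 2, take $(u,g)$ attaining $K_{\rm c}$. When $w_t<0$ and the level is positive, any greedy action $g'$ minimizes $f$. Therefore,
$$\nu_{g'}\cdot f^2-\nu_g\cdot f^2=\theta(1-\epsilon)\big(f(g')^2-f(g)^2\big)\le0 .$$
By (14), $f$ is a witness for the set of these $\nu_{g'}$. Lemma 4 applies, and the greedy actions at the initial state are strictly suboptimal because $f$ is not constant. ∎

Theorems 1 and 2 solve Problem 1, including the boundary cases. We next ask whether a different design can do better.

Call an exploration rule *monotone* if it recommends $a$ with at least the probability of $a'$ whenever $Q_{w_t}(X_t,a)>Q_{w_t}(X_t,a')$. The rule may otherwise depend on the whole history. This class contains the $\epsilon$-greedy and softmax rules with any schedule, as well as the rule of [9].

**Theorem 3.** *Let $\theta>\bar\theta$. Fix step sizes satisfying Assumption 2, a scalar $w_0\ne0$, and $\gamma>0$. There is a realizable one-feature instance on which (11) is trapped with probability at least $1-\gamma$ for every monotone rule, all trace coefficients $c_t\in[0,1]$, and all estimates $\theta_t\in[0,1]$.*

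*Proof.* Let $\bar\nu(a)=\theta/A+(1-\theta)b(a)$. By (14) with $\epsilon=1$, some $f=\pi_u/\bar\nu$ is a witness for $\{\bar\nu\}$.

Suppose that $w_t<0$ and the level is positive. The recommendation distribution $\mu$ of a monotone rule then satisfies
$$\sum_{a,a'}\big(\mu(a)-\mu(a')\big)\big(f(a)^2-f(a')^2\big)\le0 .$$
Equivalently, $\mu\cdot f^2\le A^{-1}\sum_af(a)^2$. Thus, the implemented action has a distribution in $\mathcal N=\{\nu:\nu\cdot f^2\le\bar\nu\cdot f^2\}$, and Lemma 4 applies. ∎

By Theorem 1, uniform exploration without traces attains this limit.

**Remark 1.** Classical Q-learning on the implemented actions uses $\theta_t=1$ regardless of the true adherence. The proofs above apply unchanged with $\pi_u=\mathbf 1_u$ and $M=M_1$. For a deterministic baseline, that algorithm is therefore bounded on every instance if and only if
$$\lambda^2\le\theta(1-\epsilon+\epsilon/A).$$
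Low adherence thus destabilizes the classical update, whereas it stabilizes the adherence-aware one.

## IV. Numerical Examples

We evaluate the thresholds for the action counts used in [1], with its parameters $\lambda=0.9$ and $\theta=0.7$ and a deterministic baseline. The numbers follow from (2). They concern the worst case over all instances with these parameters, rather than the two particular MDPs. Let $m=\epsilon/A$.

### A. Inventory control

For $A\ge3$, with $\bar\epsilon=(A-1)m$,
$$K_{\rm c}=\frac\theta m+\frac{(1-\theta)^2}{1-\theta+\theta m},\qquad K_{\rm s}=\max\Big\{\frac1{1-\theta\bar\epsilon},\ \frac\theta{1-\bar\epsilon}+\frac{(1-\theta)^2}{1-\theta+\theta m}\Big\}.$$
Hence $\theta_{\rm c}$ is of order $(1-\lambda)\epsilon/A$ as $\lambda\to1$. Ordering between 0 and 100 units of one item gives $A=101$.

### B. Machine replacement

For $A=2$,
$$K_{\rm c}=1+\frac{\theta(1-m)^2}{m(1-\theta m)},\qquad K_{\rm s}=\frac1{1-\theta m}.$$
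Boundedness on every instance is therefore equivalent to $\theta\epsilon\le2(1-\lambda^2)$.

### C. Threshold values

| $\epsilon$ | $\theta_{\rm c}$, $A=101$ | $\theta_{\rm s}$, $A=101$ | $\theta_{\rm c}$, $A=2$ | $\theta_{\rm s}$, $A=2$ |
|---|---|---|---|---|
| 0.1 | 0.00023 | 1 | 0.013 | 1 |
| 0.5 | 0.0012 | 0.24 | 0.10 | 0.76 |
| 1 | 0.0023 | 0.0023 | 0.38 | 0.38 |

More exploration raises the convergence threshold and lowers the stability threshold. At $\theta=0.7$ and $\epsilon=0.1$, the adherence-aware weights are bounded on every instance, whereas the classical update of Remark 1 can diverge for every $\epsilon$. However, $0.7>\bar\theta$ in both cases, so no monotone rule guarantees convergence to $Q^*$.

A mixed baseline can change the order of the threshold. For uniform $b$ and $\epsilon=1$, (2) gives $K_{\rm c}=1+\theta^2(A-1)$, so
$$\bar\theta=\min\Big\{1,\sqrt{(\lambda^{-2}-1)/(A-1)}\Big\}.$$
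This is of order $\sqrt{(1-\lambda)/A}$, compared with $(1-\lambda)/A$ for a deterministic baseline. For $A=101$, it raises the threshold from $0.0023$ to $0.048$.

## V. Concluding Remarks

In this letter, we determined the adherence levels at which the guarantee of [1] extends to linear features. Convergence on all realizable instances holds exactly up to $\theta_{\rm c}$, and boundedness on all instances holds exactly up to $\theta_{\rm s}$. Among monotone exploration rules, with or without traces, uniform exploration has the largest convergence threshold.

The results are asymptotic and concern a single trajectory with a common step size. Finite-time rates, episodic resets, and the thresholds for a fixed number of states remain open.
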